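# Hybrid Momentum Can Diverge under a Fixed Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid Momentum (HyM) and Schedule-Free SGD update along a growing history of gradients. Their convex guarantees assume independent mini-batches, whereas training often makes repeated passes over the data. We study such passes over $m$ convex $L$-smooth losses with a common minimizer. Let $\beta$ be the mixing weight, $\mu$ the fast momentum coefficient, and $\gamma=\eta/(1-\mu)$ the effective constant step size. For $\beta\in[0.9,1)$ and $m\ge 8/(1-\mu)$, the largest safe $\gamma$ under a fixed order is $1/(Lm\sqrt{1-\beta})$, up to universal constant factors. Below this threshold, the averaged iterate converges at rate $O(1/T)$. Above it, there is a five-dimensional problem on which the training loss grows at least as fast as $T^5$. In higher dimension, one problem diverges for every fixed order, and hence after a single random shuffle. Reshuffling in every epoch restores the $O(1/T)$ rate for a range of step sizes that does not depend on $m$. The construction also shows that the known $O(T^{-1/2})$ guarantee for HyM does not extend to a fixed order uniformly in $m$, even for Lipschitz losses.

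## 1 Introduction

Momentum lets a gradient act on updates made after its mini-batch has been discarded. Xu et al. (2026) proposed Hybrid Momentum, in which this action lasts throughout training. HyM combines a geometrically discounted fast state with a slow state whose average lag is a third of the elapsed time. It is motivated by gradient information that appears only intermittently, and it is closely related to Schedule-Free SGD (Defazio et al., 2024).

Xu et al. prove that this memory preserves the standard rate. For a smooth convex objective, independent samples with bounded gradient variance, and step size $\eta_0/\sqrt T$ with $\eta_0$ small, the averaged iterate has expected error $O(T^{-1/2})$. A natural next step is to replace independent samples by epochs, in which each mini-batch returns periodically. The most favorable case is that all mini-batches share a minimizer. SGD then converges under every order of the epochs for every step size up to $1/L$.

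We show that long memory changes this conclusion. For $\beta\ge0.9$ and any constant step size, a fixed order of sufficiently many smooth convex losses can drive the training loss to infinity at a polynomial rate. Above a threshold of order $1/(Lm\sqrt{1-\beta})$ on the effective step size, we construct such losses in dimension five. Below a constant fraction of this threshold, we prove convergence for all problems with a common minimizer. We also prove that random reshuffling removes the dependence of the safe step size on $m$. There are therefore convex problems and step sizes for which shuffling once diverges with probability one, while reshuffling converges.

**Notation.** The training and averaged iterates are $y_t$ and $x_t$. We write $\lambda=1-\beta$, $\Gamma=(1-\mu)^{-1}$, and $\gamma=\Gamma\eta$. Norms are Euclidean and denoted by $|\cdot|$. We identify $\mathbb R^2$ with $\mathbb C$, so that $\langle a,b\rangle=\operatorname{Re}(\bar ab)$.

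## 2 Related work

Orvieto et al. (2019) analyzed polynomial gradient memory, and Morwani et al. (2025) identified it in Schedule-Free SGD. The convex guarantees of Defazio et al. (2024) and Xu et al. (2026) rely on unbiased gradients. Chae and Kim (2026) treat nonconvex objectives. We know of no earlier divergence result or step size threshold for these methods under a fixed data order.

The closest earlier work is by Banman et al. (2022), who showed that periodic covariate shift can destabilize fixed momentum through parametric resonance. In our setting, fixed momentum has bounded iterates once the step size is below a threshold independent of the period (Appendix B.3). No such threshold exists for HyM with $\beta\ge0.9$. Wu et al. (2023) separated single shuffling from reshuffling in networks with batch normalization. A similar role of randomization is known for multi-block ADMM (Chen et al., 2016; Sun et al., 2020).

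Mishchenko et al. (2020) analyze shuffled SGD, and Tran et al. (2022) apply Nesterov momentum once per epoch. Attia and Koren (2021) and Vansover-Hager et al. (2025) give lower bounds on stability and population risk, respectively. Our lower bound concerns the training loss itself.

Several ideas in the proofs come from earlier work. Prescribing a rotating trajectory and fitting a convex function to it follows Goujaud et al. (2023), using the interpolation theory of Taylor et al. (2017). Ochoa et al. (2025) showed that nonconservative vector fields can destabilize Nesterov's differential equation. Our reshuffling proof uses the exchange coupling of Nagaraj et al. (2019), together with a stability estimate for the fast state; see Lei et al. (2026) for the stability of fixed momentum.

## 3 Hybrid Momentum with Repeated Data

We minimize $F=\frac1m\sum_{i=1}^mf_i$, where each $f_i$ is the loss of one mini-batch.

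**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. The losses have a common minimizer $x^*$, with $f_i(x^*)=0$ and $|y_1-x^*|\le D$.

At step $t$, the method uses $g_t=\nabla f_{i_t}(y_t)$. Starting from $n_0=b_0=0$, it computes

$$
\begin{aligned}
n_t&=\tfrac{t-1}{t}n_{t-1}+g_t,& b_t&=\mu\tfrac{t-1}{t}b_{t-1}+g_t,\\
y_{t+1}&=y_t-\eta(\beta\kappa_tn_t+\lambda b_t),& x_t&=(1-a_t)x_{t-1}+a_ty_t,
\end{aligned}\tag{1}
$$

where $a_t=1/(1+\lambda(t-1))$ and $\mu,\beta\in[0,1)$. The choice $\kappa_t=\Gamma(1-\mu^t)/t$ gives HyM. The choice $\mu=0$, $\kappa_t=1/(t+1)$ gives Schedule-Free SGD. All results below hold for both methods.

**Gradient weights.** In both cases, $0\le\kappa_t\le\Gamma/t$ and $\kappa_t=\Gamma/t+O(t^{-2})$. The direction at step $t$ gives $g_k$ the weight $\frac kt(\beta\kappa_t+\lambda\mu^{t-k})$. The newest weight is at least $\lambda$. The weights sum to at most $\Gamma$ over $k\le t$, and to at most $2\Gamma$ over $t\ge k$.

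**Averaged iterate.** The averaging rule is equivalent to

$$
y_t=x_t+\lambda(t-1)(x_t-x_{t-1}).\tag{2}
$$

It makes $x_t$ a convex combination of $y_1,\dots,y_t$. The coefficients are nondecreasing in the index, so each is at most $a_t\le1/(\lambda t)$.

**Data orders.** Epoch $j$ consists of the steps $I_j=\{(j-1)m+1,\dots,jm\}$ and uses every loss once. A *fixed order* repeats one permutation, and the *cyclic order* repeats $1,\dots,m$. *Random reshuffling* draws an independent uniform permutation for every epoch.

## 4 Why a Fixed Order Can Amplify Past Gradients

This section describes the construction informally; the proofs are in the appendices.

Suppose that the gradient in a plane is $g_t=t^{z-1}$, where $z=\sigma+\mathrm i\omega$ and $\sigma>0$. The iterate then spirals outward as $y_t\approx\gamma At^z$, with

$$
A=\frac{\beta}{z+1}-\frac1z.\tag{3}
$$

A convex loss minimized at the origin requires $\langle g_t,y_t\rangle\ge0$, that is, $\operatorname{Re}A\ge0$. Without the slow state this is impossible. With it, the condition holds when $\sigma<\beta/\lambda$ and the rotation is fast enough. However, $\operatorname{Im}A\ne0$, so the required force has a circulation that the gradient of a function on this plane cannot supply.

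The fixed order supplies the missing circulation. In a second plane, we let the gradient turn once per epoch. The iterate follows a quarter turn out of phase, with gain about $\lambda\gamma m$. Each loss is queried only once per turn. It therefore sees a second slow spiral, whose circulation can cancel that of the first.

Smoothness charges $1/L$ against the gain $\lambda\gamma m$. For fixed $\sigma$, the ratio $\operatorname{Im}A/\operatorname{Re}A$ can be made of order $\sqrt\lambda$. The cancellation is thus possible when $\lambda\gamma mL\gtrsim\sqrt\lambda$.

## 5 Divergence and Convergence Analysis

**Theorem 1.** Let $\beta\in[0.9,1)$, $m\ge8\Gamma$, and $3\le\sigma\le0.3/(1-\beta)$. Suppose that

$$
\gamma Lm\ge880\sqrt{\frac{\sigma}{1-\beta}}.\tag{4}
$$

For every $D>0$, there are losses on $\mathbb R^5$ satisfying Assumption 1 such that, under the cyclic order,

$$
F(x_T)\ge c\,\frac{D^2}{\gamma m}\Big(\frac Tm\Big)^{2\sigma-1}\qquad\text{for all }T\ge K_0m.
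$$

The constants $c,K_0>0$ depend only on $\mu,\beta,\sigma$.

The choice $\sigma=3$ gives growth $T^5$ whenever $\gamma Lm\ge1525/\sqrt{1-\beta}$. The next theorem shows that this condition is sharp up to a universal factor.

**Theorem 2.** Let Assumption 1 hold, with $\beta\in[0,1)$, $m\ge\Gamma$, and $\gamma Lm\le1/(16\sqrt{1-\beta})$. For every sequence of permutations and every $T\ge1$,

$$
F(x_T)\le\frac{CD^2}{\gamma T},
$$

where $C$ depends only on $\mu$ and $\beta$.

Randomizing the order once does not avoid the threshold, whereas randomizing it in every epoch does.

**Corollary 1.** Under the conditions of Theorem 1, there is one problem in dimension $5\cdot m!$ satisfying Assumption 1 on which $F(x_T)=\Omega(T^{2\sigma-1})$ for every fixed order. The implied constant may depend on $m$.

**Theorem 3.** For every $\mu,\beta\in[0,1)$, there is $c>0$ with the following property. If Assumption 1 holds, $m\ge\Gamma$, and $\gamma L\le c$, then random reshuffling gives $\mathbb EF(x_T)\le CD^2/(\gamma T)$, where $C$ depends only on $m,\mu,\beta$.

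For $\beta\ge0.9$, $\gamma L\le c$, and large $m$, Corollary 1 and Theorem 3 apply to the same problem and step size.

The losses in Theorem 1 have unbounded gradients. Truncating them gives a lower bound at the step size of Xu et al. (2026).

**Corollary 2.** Fix $\beta\in[0.9,1)$, $\mu$, and $\eta_0>0$. There are $c,K_0>0$ such that the following holds whenever $T=Km$, $K_0\le K\le cm$, and $\eta=\eta_0/\sqrt T$. Some $1$-Lipschitz losses on $\mathbb R^5$ satisfy Assumption 1 with $L=D=1$ and give, under the cyclic order,

$$
F(x_T)\ge c\min\Big\{1,\ \frac{K^{0.6/(1-\beta)}}{\sqrt T}\Big\}.
$$

These losses have bounded gradient variance. For small $\eta_0$, independent sampling therefore gives HyM the error $O(T^{-1/2})$ by Corollary 1 of Xu et al. At $\beta=0.9$ and for large $m$, the cyclic order instead has worst-case error bounded below by a constant throughout $m^{1/11}\le K\le cm$. By Theorem 2, the rate $O(T^{-1/2})$ returns once $K$ exceeds a sufficiently large multiple of $m$.

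## 6 Conclusion

A gradient memory that is harmless under independent sampling can cause divergence under a fixed order, even when all losses are smooth, convex, and minimized at one point. For $\beta\ge0.9$ and $m\ge8\Gamma$, the safe effective step size is of order $1/(Lm\sqrt{1-\beta})$. Reshuffling removes its dependence on $m$. We have not optimized the numerical constants or determined the threshold for $\beta<0.9$. The results are worst-case statements about the linear recurrence (1), and they do not cover preconditioned or orthogonalized updates.

## References

- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021.
- K. Banman et al. Resonance in weight space: Covariate shift can drive divergence of SGD with momentum. ICLR, 2022.
- J. Chae and D. Kim. Understanding Schedule-Free methods in nonconvex optimization: Rate guarantees and escaping saddles. arXiv:2607.09167, 2026.
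- C. Chen, B. He, Y. Ye, and X. Yuan. The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program., 2016.
- A. Defazio et al. The road less scheduled. NeurIPS, 2024.
- B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. Preprint, 2023.
- Y. Lei, Z. Wang, and X. Yuan. Stochastic gradient descent with momentum is algorithmically stable. arXiv:2605.28517, 2026.
- K. Mishchenko, A. Khaled, and P. Richtárik. Random reshuffling: Simple analysis with vast improvements. NeurIPS, 2020.
- D. Morwani et al. Connections between schedule-free optimizers, AdEMAMix, and accelerated SGD variants. Preprint, 2025.
- D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. ICML, 2019.
- D. Ochoa, M. Abdelgalil, and J. Poveda. On the instability of Nesterov's ODE under non-conservative vector fields. Preprint, 2025.
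- A. Orvieto, J. Kohler, and A. Lucchi. The role of memory in stochastic optimization. UAI, 2019.
- R. Sun, Z.-Q. Luo, and Y. Ye. On the efficiency of random permutation for ADMM and coordinate descent. Math. Oper. Res., 2020.
- A. Taylor, J. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program., 2017.
- T. Tran, K. Scheinberg, and L. Nguyen. Nesterov accelerated shuffling gradient method for convex optimization. ICML, 2022.
- S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
- D. Wu, C. Yun, and S. Sra. On the training instability of shuffling SGD with batch normalization. ICML, 2023.
- H. Xu, Y. Ren, C. Zhou, Q. Deng, D. Ge, and Y. Ye. Hybrid momentum methods for optimizing deep learning models. arXiv:2610.27674, 2026.

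# Appendix

## A Construction of the divergent problem

Constants in this appendix depend only on $\mu,\beta,\sigma$. It suffices to treat $y_1=0$, $D=1$, and $\gamma m=1$. The general case follows by replacing each loss $f(x)$ with $\frac{D^2}{\gamma m}f(x/D)$. By (4), the normalized losses are allowed to be $880\sqrt{\sigma/\lambda}$-smooth.

Set

$$
z=\sigma+\mathrm i\omega,\quad \omega=\sqrt{5\sigma/\lambda},\quad p=z-\tfrac12,\quad N=2\sigma-1\ge5,\quad \zeta=e^{-2\pi\mathrm i/m}.
$$

Let $A=A_1+\mathrm iA_2$ be given by (3), and define

$$
\Pi=-\frac{\eta\lambda}{(\zeta-1)(1-\mu/\zeta)}.
$$

### A.1 Response to two prescribed gradient sequences

**Lemma A.1.** Run (1) from zero with prescribed complex gradients, and write $r=t/m$.

(a) If $g_t=r^{z-1}$, then $y_{t+m}-y_t=Azr^{z-1}+O((1+r)^{\sigma-2})$.

(b) If $g_t=\zeta^tr^p$, then $y_{t+m}-y_t=\Pi\zeta^tpr^{p-1}+O((1+r)^{\sigma-5/2})$.

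In both cases, $|y_t|\le Cr$ for $r\le2$.

*Proof.* One step has length at most $\gamma\max_{k\le t}|g_k|$. This proves the last claim, and also (a) and (b) for $r\le1$. Now let $r\ge1$ and $t\le j<t+m$.

*Part (a).* We have

$$
n_j=g_j\sum_{k\le j}(k/j)^z=g_j\Big(\frac j{z+1}+O(1)\Big),\qquad
b_j=g_j\sum_{k<j}\mu^k(1-k/j)^z=g_j(\Gamma+O(1/j)).
$$

Hence $y_{j+1}-y_j=-\gamma g_j(\lambda+\frac\beta{z+1}+O(1/j))=\gamma g_j(Az+O(1/j))$. Summing over $j$ proves (a).

*Part (b).* Expanding $(1-k/j)^{p+1}$ to first order gives

$$
b_j=g_j\Big(\frac1{1-\mu/\zeta}+\frac{c_1}j+O(j^{-2})\Big),
$$

where $c_1=O(1)$ does not depend on $j$. For the slow state, put $H(k)=(k/m)^{p+1}$. Summation by parts gives

$$
\sum_{k\le j}\zeta^kH(k)=\frac{\zeta^{j+1}H(j)}{\zeta-1}-\frac1{\zeta-1}\sum_{k\le j}\zeta^k\big(H(k)-H(k-1)\big).
$$

The partial sums of $\zeta^k$ are $O(m)$. The differences of $H$ have supremum and total variation $O(r^{\sigma-1/2}/m)$, so the last sum is $O(r^{\sigma-1/2})$. Multiplying by $m/j$ yields $n_j=\frac\zeta{\zeta-1}g_j+O(mr^{\sigma-3/2})$. Consequently,

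$$
y_{j+1}-y_j=-\frac{\eta\lambda}{1-\mu/\zeta}g_j+\frac{c_2}jg_j+O(r^{\sigma-5/2}/m),
$$

with $c_2=O(1)$ independent of $j$.

Finally, $\sum_{k=0}^{m-1}\zeta^k=0$ and $\sum_{k=0}^{m-1}k\zeta^k=m/(\zeta-1)$. Taylor expansion therefore gives

$$
\sum_{j=t}^{t+m-1}g_j=\frac{\zeta^tpr^{p-1}}{\zeta-1}+O(mr^{\sigma-5/2}),\qquad
\sum_{j=t}^{t+m-1}\frac{g_j}j=O(r^{\sigma-5/2}).
$$

This proves (b). ∎

### A.2 Convexity along the limiting spiral

We first bound $A$ and $\Pi$. Since $\lambda\sigma\le0.3$, $\sigma\ge3$, and $\lambda\le0.1$,

$$
\begin{aligned}
|z(z+1)|^2A_1&=\omega^2(\beta-\lambda\sigma)-\sigma(\sigma+1)(1+\lambda\sigma)\ge0.496\,\omega^2,\\
|z(z+1)|^2A_2&=\omega(\lambda\omega^2+\lambda\sigma^2+2\sigma+1)\le7.64\,\omega\sigma.
\end{aligned}
$$

Thus $A_1,A_2>0$, and

$$
A_2/A_1\le7\sqrt{\lambda\sigma},\qquad (A_2/A_1)^2\le14.7.\tag{5}
$$

Direct calculation gives

$$
\Pi=\frac{\lambda\gamma}{\sin(2\pi/m)}\cdot\frac1{\chi+\mathrm i},\qquad \chi=\frac{1+\mu}{1-\mu}\tan\frac\pi m\le\frac{8\Gamma}m\le1.
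$$

Hence $\operatorname{Re}\Pi\ge0$, $\operatorname{Im}\Pi\le-\lambda/(4\pi)$, and $|\Pi|\le\lambda/4$. Define

$$
\nu=\sqrt{\frac{A_2}{|\operatorname{Im}\Pi|}},\qquad \ell=\operatorname{Re}\Pi+\frac{A_1}{10A_2}|\operatorname{Im}\Pi|.
$$

Both quantities are bounded by constants, and

$$
B:=\nu^2(\Pi-\ell)=-\frac{A_1}{10}-\mathrm iA_2,\qquad \frac1\ell\le280\pi\sqrt{\sigma/\lambda}\le880\sqrt{\sigma/\lambda}.\tag{6}
$$

Fix a loss index $k\in\{1,\dots,m\}$ and define two curves in $\mathbb C^2$:

$$
h(v)=(v^{z-1},\ \nu\zeta^kv^p),\qquad w^0(v)=(Av^z,\ \nu\zeta^k(\Pi-\ell)v^p),\qquad v\ge0.
$$

For a curve $w$, let

$$
\mathcal D[w](r,s)=\int_s^r\langle h(v)-h(s),w'(v)\rangle\,dv.
$$

This is the Bregman gap of a function whose gradient at $w(v)$ is $h(v)$.

**Lemma A.2.** For all $r,s\ge0$, $\ \mathcal D[w^0](r,s)\ge c(r-s)^2(r+s)^{N-2}$.

*Proof.* Put $\Phi_\pm=A_1(0.9N\pm1)/(2N)>0$. By (6), $A+B=0.9A_1$, so the terms involving $\omega$ cancel in $\operatorname{Re}(Az+Bp)=N\Phi_+$. Integration gives

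$$
\mathcal D[w^0](r,s)=\Phi_+r^N+\Phi_-s^N-\operatorname{Re}\big(A\,\overline{s^{z-1}}\,r^z+B\,\overline{s^p}\,r^p\big).
$$

For $r,s>0$ and $v=\sqrt{r/s}$, this is at least

$$
(rs)^{N/2}\big(\psi(v)-|Av+B|\big),\qquad \psi(v)=\Phi_+v^N+\Phi_-v^{-N}.
$$

We have $\psi(1)=0.9A_1$, $\psi'(1)=A_1$, and

$$
(\psi^2)''=2N(2N-1)\Phi_+^2v^{2N-2}+2N(2N+1)\Phi_-^2v^{-2N-2}.
$$

The weighted AM–GM inequality gives $\frac{N+1}{2N}v^{2N-2}+\frac{N-1}{2N}v^{-2N-2}\ge1$. Therefore

$$
(\psi^2)''\ge A_1^2\min\Big\{\frac{2N-1}{N+1}(0.9N+1)^2,\ \frac{2N+1}{N-1}(0.9N-1)^2\Big\}\ge33.6A_1^2,
$$

because both expressions increase for $N\ge5$. Taylor's theorem and (5) now yield

$$
\psi(v)^2\ge A_1^2\big[(v-0.1)^2+15.8(v-1)^2\big]\ge|Av+B|^2+A_1^2(v-1)^2.
$$

Thus the gap is positive for $r\ne s$, including when one argument is zero. On the segment $r+s=1$, it is continuous and bounded below by a multiple of $(r-s)^2$ near the diagonal. It does not depend on $m$ or $k$. Compactness and homogeneity of degree $N$ complete the proof. ∎

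### A.3 From the spiral to smooth convex losses

*Proof of Theorem 1.* In $\mathbb R\times\mathbb C^2$, prescribe

$$
g_t=\big(\alpha(r),\ \varepsilon r^{z-1},\ \varepsilon\nu\zeta^tr^p\big),\qquad r=t/m,\qquad \alpha(r)=-(r+r_0)^{-2}.
$$

The constants $r_0\ge2$ and $\varepsilon>0$ are chosen below. Write the resulting iterates of (1) as $y_t=(u_t,\varepsilon w_t)$, and put $\hat y_t=y_t-\ell g_t$. The real coordinate serves to enforce convexity during the first epochs.

Fix $k$. The *nodes* of loss $k$ are the numbers $r=t/m$ with $t\equiv k\pmod m$, and we also index $g$ and $\hat y$ by their nodes. At each node, $g_r=(\alpha(r),\varepsilon h(r))$. Write $\hat y_r=(\hat u(r),\varepsilon\hat w(r))$, set $\hat w(0)=0$, and interpolate both curves linearly.

*The spiral coordinates.* By Lemma A.1, the two components of $\hat w'(v)-(w^0)'(v)$ are $O((1+v)^{\sigma-2})$ and $O((1+v)^{\sigma-5/2})$ for almost every $v\ge0$. For $v$ between $r$ and $s$, the components of $h(v)-h(s)$ are $O(|r-s|(r+s)^{\sigma-2})$ and $O(|r-s|(r+s)^{\sigma-3/2})$. Lemma A.2 gives

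$$
\mathcal D[\hat w](r,s)\ge(r-s)^2\big[c(r+s)^{N-2}-C(1+r+s)^{N-3}\big].
$$

Hence there is a constant $R_0$ such that this gap is nonnegative for $r+s\ge R_0$ and at least $-C$ otherwise.

*The real coordinate.* The sequence $u_t$ increases to a limit $u_\infty\le2\gamma\sum_t|\alpha(t/m)|\le2/r_0\le1$. At every node,

$$
\hat u(r+1)-\hat u(r)\ge\frac\lambda\Gamma(r+1+r_0)^{-2}-2\ell(r+r_0)^{-3}\ge c(r+r_0)^{-2},
$$

provided $r_0$ is a sufficiently large constant. Since $\alpha$ increases,

$$
\mathcal D^u(r,s):=\int_s^r(\alpha(v)-\alpha(s))\hat u'(v)\,dv\ge0
$$

for all nodes, and also when one argument is $\infty$. Distinct nodes differ by at least one. Thus $\mathcal D^u\ge c$ for two distinct nodes below $R_0$, and for one such node paired with $\infty$ in either order.

*Interpolation.* Assign to node $r$ the value

$$
\phi_r=-\int_r^\infty\alpha\hat u'\,dv+\varepsilon^2\int_0^r\langle h,\hat w'\rangle\,dv.
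$$

Add an index $\star$ with $\hat y_\star=x^*:=(u_\infty,0,0)$, $g_\star=0$, and $\phi_\star=0$. For all indices,

$$
\phi_r-\phi_s-\langle g_s,\hat y_r-\hat y_s\rangle=\mathcal D^u(r,s)+\varepsilon^2\mathcal D[\hat w](r,s),\tag{7}
$$

where $\star$ is read as $\infty$ in the first term and as $0$ in the second. By the preceding bounds, a sufficiently small constant $\varepsilon$ makes (7) nonnegative for every pair.

Define

$$
\Psi_k(x)=\sup_s\{\phi_s+\langle g_s,x-\hat y_s\rangle\},\qquad f_k(x)=\min_{x'}\Big\{\Psi_k(x')+\frac{|x-x'|^2}{2\ell}\Big\}.
$$

The function $\Psi_k$ is proper, closed, and convex, with $g_s\in\partial\Psi_k(\hat y_s)$. Its Moreau envelope $f_k$ is therefore convex and $1/\ell$-smooth, and $\nabla f_k(\hat y_s+\ell g_s)=g_s$. In particular, $x^*$ minimizes every $f_k$ with value zero. By (6), Assumption 1 holds. By induction on $t$, the cyclic run produces exactly the prescribed gradients.

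*The averaged iterate.* Summing Lemma A.1 shows that the components of $w_t$ are $Ar^z+O((1+r)^{\sigma-1})$ and $O((1+r)^{N/2})$. Let $A'=A/(1+\lambda z)\ne0$. Substituting $A'r^z$ for $x_t$ in (2) gives the input $Ar^z+O(r^{\sigma-1})$. Averaging is a convex combination. With $K=T/m\ge1$, the complex components of $x_T/\varepsilon$ are consequently

$$
A'K^z+O(K^{\sigma-1})\qquad\text{and}\qquad O(K^{N/2}).
$$

For every node $s$, we have $\phi_s\ge0$ and

$$
f_k(x_T)\ge\phi_s+\langle g_s,x_T-\hat y_s\rangle-\tfrac\ell2|g_s|^2.
$$

There are arbitrarily small $\rho\in(0,1)$ for which $\rho^{-\mathrm i\omega}A'$ is real and positive. For such a $\rho$, take a node with $|s-\rho K|\le1$. The real coordinate contributes $O(1)$, and we obtain

$$
f_k(x_T)\ge\varepsilon^2K^N\big(|A'|\rho^{\sigma-1}-C\rho^{\sigma-1/2}\big)-o(K^N).
$$

Here $C$ does not depend on $\rho$, and the remainder is uniform in $m$ and $k$. Fix $\rho$ small enough that the bracket is positive. Then $f_k(x_T)\ge cK^N$ for all $k$ and all $K\ge K_0$. ∎

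### A.4 Every fixed order and Lipschitz losses

*Proof of Corollary 1.* Take $f_1,\dots,f_m$ from Theorem 1 with radius $D/\sqrt{m!}$. Introduce a block $x_\tau\in\mathbb R^5$ for each permutation $\tau$, and let the $i$th new loss be $\sum_\tau f_{\tau^{-1}(i)}(x_\tau)$. These losses satisfy Assumption 1, and (1) acts on the blocks separately. Under the order $\tau$, block $\tau$ follows the run of Theorem 1. All other blocks contribute nonnegative loss. ∎

*Proof of Corollary 2.* Take $\sigma=0.3/\lambda$. Since $\gamma m=\Gamma\eta_0\sqrt{m/K}$, the conditions of Theorem 1 hold for $K_0\le K\le cm$ when $c$ is small.

In the definition of $\Psi_k$, keep only $\star$ and the nodes $s\le K$. This preserves the first $T$ steps and the lower bound, whose proof uses a node near $\rho K$. After rescaling, the losses have Lipschitz constant at most $CDK^{N/2}/(\gamma m)$.

Choose $D^2=c'\min\{1,\gamma m/K^N\}$ with a small constant $c'$. Since $\gamma m\ge1$, the losses are $1$-Lipschitz, and

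$$
F(x_T)\ge cc'\min\{1,K^N/(\gamma m)\}.
$$

Finally, $K^N/(\gamma m)=K^{2\sigma}/(\Gamma\eta_0\sqrt T)$. ∎

## B Convergence analysis over epochs

Translate and rescale so that $x^*=0$ and $\gamma m=1$. After increasing $L$, we may assume $L=1/(16\sqrt\lambda)$ in Theorem 2 and $\gamma L=c$ in Theorem 3. Constants $C$ depend on $\mu,\beta$, and in Theorem 3 also on $m$. Write $f^t=f_{i_t}$.

### B.1 Auxiliary sequences and a common criterion

Define

$$
R_t=\gamma\mu\tfrac{t-1}tb_{t-1},\qquad P_t=-\gamma\tfrac{t-1}tn_{t-1},
$$

$$
Y_t=y_t-\lambda R_t,\qquad Z_t=Y_t+\beta P_t,\qquad X_t=Y_t-\lambda P_t.
$$

Then $P_t=Z_t-X_t$ and $y_t=\lambda Z_t+\beta X_t+\lambda R_t$. Substitution into (1) gives

$$
Z_{t+1}=Z_t-\gamma g_t+e_t,\qquad X_{t+1}=X_t+\frac{P_{t+1}}t+e_t,\qquad R_{t+1}=\frac{\mu t}{t+1}(R_t+\gamma g_t),\tag{8}
$$

where

$$
te_t=\lambda R_{t+1}+\beta\big((t+1)\kappa_t/\Gamma-1\big)P_{t+1}=\lambda R_{t+1}+O(|P_{t+1}|/t).
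$$

In particular, $X_t$ is the arithmetic mean of $\tilde Z_1,\dots,\tilde Z_t$, where $\tilde Z_1=y_1$ and $\tilde Z_{t+1}=Z_{t+1}+te_t$.

*Growth within one epoch.* Let $s_t=|Z_t|+|X_t|+|R_t|$. The quantities $|y_t-y_1|$, $|P_t|$, and $|R_t|$ are at most $2\gamma\sum_{k<t}|g_k|$, and $|g_k|\le L|y_k|$. Gronwall's inequality gives $s_t\le CD$ for $t\le m+1$. Moreover, (8) gives $s_{t+1}\le(1+C/m+C/t)s_t$. With $S_j=s_{jm+1}$, the state throughout epoch $j\ge2$ is thus at most $CS_{j-1}$.

*Epoch quantities.* Put

$$
\delta_j=\frac{S_{j-1}}j,\qquad G_j^2=\frac1m\sum_{t\in I_j}|g_t|^2,\qquad U_j=G_j+\sum_{i<j}e^{-(j-1-i)}G_i.
$$

Since $\mu^m\le e^{-1}$, we have $|R_t|\le U_j$ on $I_j\cup\{jm+1\}$. Young's convolution inequality gives

$$
\sum_{j\le J}U_j^2\le7\sum_{j\le J}G_j^2.\tag{9}
$$

For $j\ge2$ and $t,t'\in I_j\cup\{jm+1\}$, it follows from (8) that

$$
\begin{gathered}
|Z_t-Z_{t'}|\le G_j+C\delta_j,\qquad |X_t-X_{t'}|\le C\delta_j,\qquad |\tilde Z_t-Z_t-\lambda R_t|\le C\delta_j,\\
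\sum_{k\in I_j}|e_k|\le C\delta_j,\qquad |Z_t|\sum_{k\in I_j}|e_k|\le C\Delta_j,\qquad\text{where }\Delta_j:=\delta_j(U_j+\delta_j).
\end{gathered}\tag{10}
$$

Finally, write $Z^j=Z_{jm+1}$, $Y^j=Y_{jm+1}$, and $X^j=X_{jm}$, and let

$$
V_j=\frac1m\sum_{t\in I_j}\tilde Z_t=jX^j-(j-1)X^{j-1},\qquad W_j=\lambda V_j+\beta X^j.
$$

The point $X^j$ is a convex combination of $W_j$ and $X^{j-1}$. Hence, as in the Schedule-Free analysis,

$$
\frac{F(W_j)-\beta F(X^j)}\lambda\ge jF(X^j)-(j-1)F(X^{j-1}).\tag{11}
$$

**Lemma B.1.** Suppose that, for every $J\ge1$,

$$
\mathbb E\Big[|Z^J|^2+JF(X^J)+\sum_{j\le J}G_j^2\Big]\le Q_J:=CD^2+C\sum_{j=2}^J\mathbb E\delta_j^2.\tag{12}
$$

Then $\mathbb EF(x_T)\le CD^2m/T$ for all $T\ge1$.

*Proof.* By (9) and (10), the second moments of $R_t$, $Z_t$, and $\tilde Z_t$ are at most $CQ_J$ for $t\le Jm+1$. The same holds for the mean $X_t$. Therefore

$$
\mathbb ES_J^2\le CD^2+C\sum_{j=2}^J\frac{\mathbb ES_{j-1}^2}{j^2}.
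$$

Gronwall's inequality gives $\mathbb ES_J^2\le CD^2$ and $Q_J\le CD^2$.

For $T\in I_J$, we obtain $\mathbb EF(X^J)\le CD^2/J$ and $\mathbb E|X_T-X^J|^2\le CD^2/J^2$. By (2) and (8), $x_T-X_T$ is the weighted average of the inputs $\lambda(R_t-(t-1)e_{t-1})$, the first of which is zero. The weights are at most $1/(\lambda T)$, so

$$
\mathbb E|x_T-X_T|^2\le\frac CT\sum_{t\le T}\mathbb E\Big[|R_t|^2+\frac{|P_t|^2}{t^2}\Big]\le\frac{CD^2m}T.
$$

The inequality $F(x)\le2F(x')+L|x-x'|^2$ completes the proof. ∎

### B.2 Arbitrary permutations

*Proof of Theorem 2.* Let $j\ge2$ and $\bar g_j=\frac1m\sum_{t\in I_j}g_t$, so that $|\bar g_j|\le U_j$. For $t\in I_j$, (10) gives

$$
|V_j-Z^j|\le2U_j+C\delta_j,\quad |W_j-y_t|\le3\lambda U_j+C\delta_j,\quad |Y^j-y_t|\le2\lambda U_j+C\delta_j.
$$

*Comparison with one point per epoch.* Smoothness and convexity imply

$$
\langle g_t,W_j-x\rangle\ge f^t(W_j)-f^t(x)-\tfrac L2|W_j-y_t|^2.
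$$

For $x=0$, the right side can be increased by $|g_t|^2/(2L)$. Apply this with $x=0$ and $x=X^j$, use $V_j=W_j+\frac\beta\lambda(W_j-X^j)$, and average over the epoch. By (11),

$$
\langle\bar g_j,V_j\rangle\ge jF(X^j)-(j-1)F(X^{j-1})+\frac{G_j^2}{2L}-\frac92L\lambda U_j^2-C\Delta_j.\tag{13}
$$

Also, (8) and (10) give

$$
\tfrac12|Z^j|^2-\tfrac12|Z^{j-1}|^2\le\langle Z^j,Z^j-Z^{j-1}\rangle\le-\langle\bar g_j,V_j\rangle+2|\bar g_j|U_j+C\Delta_j.\tag{14}
$$

*Descent over an epoch.* We have $Y^j-Y^{j-1}=-\lambda\bar g_j+O(\delta_j)$ and $|\nabla F(Y^j)-\bar g_j|\le2L\lambda U_j+C\delta_j$. By convexity,

$$
\frac{F(Y^j)-F(Y^{j-1})}{L\lambda^2}\le-\frac{|\bar g_j|^2}{L\lambda}+2|\bar g_j|U_j+C\Delta_j.\tag{15}
$$

*Conclusion.* Let $\mathcal E_j=\frac12|Z^j|^2+jF(X^j)+F(Y^j)/(L\lambda^2)$. Combine (13)–(15), using

$$
4|\bar g_j|U_j-\frac{|\bar g_j|^2}{L\lambda}\le4L\lambda U_j^2,\qquad C\Delta_j\le\tfrac12L\lambda U_j^2+C'\delta_j^2.
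$$

This gives

$$
\mathcal E_j-\mathcal E_{j-1}\le-\frac{G_j^2}{2L}+9L\lambda U_j^2+C'\delta_j^2.
$$

Now sum over $j$, and use (9), $63L\lambda\le1/(4L)$, and $\mathcal E_1+G_1^2\le CD^2$. We obtain (12), and Lemma B.1 proves the theorem. ∎

### B.3 Random reshuffling

*Proof of Theorem 3.* Constants denoted by $C_0$ depend only on $\mu$ and $\beta$. We require $c\le2\lambda/(3\Gamma)$.

*Stability within an epoch.* Consider two runs that agree before epoch $j\ge2$, and denote their differences by $\mathrm d$. At a step where they use the same loss, cocoercivity gives $\langle\mathrm dg,\mathrm dY+\lambda\,\mathrm dR\rangle\ge|\mathrm dg|^2/L$. We also have

$$
\mu^2|\mathrm dR+\gamma\,\mathrm dg|^2\le\mu|\mathrm dR|^2+\Gamma\gamma^2|\mathrm dg|^2,\qquad
2\gamma|\mathrm dg||\mathrm dR|\le(1-\mu)|\mathrm dR|^2+\Gamma\gamma^2|\mathrm dg|^2.
$$

Together, these inequalities give

$$
|\mathrm dY-\lambda\gamma\,\mathrm dg|^2+\mu^2|\mathrm dR+\gamma\,\mathrm dg|^2\le|\mathrm dY|^2+|\mathrm dR|^2-\Big(\frac{2\lambda\gamma}L-3\Gamma\gamma^2\Big)|\mathrm dg|^2.\tag{16}
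$$

The last bracket is nonnegative. By (8), the norm of $(\mathrm dY,\mathrm dR)$ therefore increases by at most $C\delta_j$ at such a step.

*Exchanging two losses.* For $s,t\in I_j$, let primes denote the run in which the losses at positions $s$ and $t$ are exchanged. Conditional on earlier epochs, it has the same law as the original run. If $s\ge t$, then $y'_t=y_t$. If $s<t$, the losses used before step $t$ differ only at step $s$. In both cases,

$$
|y_t'-y_t|\le2\gamma(|g_s|+|g_s'|)+C\delta_j.
$$

Put $w_t=\lambda\tilde Z_t+\beta X^j$. Its mean over the epoch is $W_j$, and (10) gives $|w_t-y_t|\le|R_t|+C\delta_j$. Hence $d=|w_t'-y_t|$ satisfies

$$
\mathbb Ed^2\le C_0\mathbb E\big[|R_t|^2+\gamma^2|g_s|^2\big]+C\mathbb E\delta_j^2.
$$

By the exchange, $\mathbb Ef^s(w_t)=\mathbb Ef^t(w_t')$. Smoothness and $\gamma L\le1$ give

$$
\gamma f^t(w_t')\le\gamma f^t(y_t)+\tfrac12\gamma^2|g_t|^2+d^2.
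$$

Average over $s$, sum over $t$, and apply Jensen's inequality. With $\Sigma_j=\sum_{t\in I_j}\mathbb E[\gamma^2|g_t|^2+|R_t|^2]$, this yields

$$
\mathbb EF(W_j)\le\gamma\sum_{t\in I_j}\mathbb Ef^t(y_t)+C_0\Sigma_j+C\mathbb E\delta_j^2.\tag{17}
$$

*Conclusion.* Since $Z_t=y_t+\frac\beta\lambda(y_t-X^j)-R_t+O(\delta_j)$,

$$
\langle g_t,Z_t\rangle\ge\frac{f^t(y_t)-\beta f^t(X^j)}\lambda+\frac{|g_t|^2}{2L}-|g_t|(|R_t|+C\delta_j).
$$

Moreover, $\gamma\sum_{t\in I_j}f^t(X^j)=F(X^j)$ for every permutation. Let $\mathcal E_j=\mathbb E[\frac12|Z^j|^2+jF(X^j)]$. Expand $|Z_{t+1}|^2$ using (8), sum over the epoch, and apply (10), (11), and (17). We obtain

$$
\mathcal E_j-\mathcal E_{j-1}\le-\frac{\gamma^2}{2c}\sum_{t\in I_j}\mathbb E|g_t|^2+C_0\Sigma_j+C\mathbb E\Delta_j.
$$

Young's convolution inequality gives $\sum_{t\le Jm}|R_t|^2\le\Gamma^2\gamma^2\sum_{t\le Jm}|g_t|^2$. After summing over $j$, a sufficiently small $c=c(\mu,\beta)$ lets half of the negative term absorb the terms $C_0\Sigma_j$, up to $CD^2$ from the first epoch. By (9) and Young's inequality, half of what remains absorbs the products $\delta_jU_j$, at the cost of $C\sum_j\mathbb E\delta_j^2$. This proves (12), and Lemma B.1 completes the proof. ∎

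**Fixed momentum.** For the classical recurrence $b_t=\mu b_{t-1}+g_t$, $y_{t+1}=y_t-\eta b_t$, set $R_t=\gamma\mu b_{t-1}$ and $Y_t=y_t-R_t$. Apply (16) with $\lambda=1$ and with the second run at the common minimizer. It shows that $|Y_t|^2+|R_t|^2$ is nonincreasing under every data order when $\gamma L\le2(1-\mu)/3$. This step size condition does not involve $m$, in contrast with the threshold of Theorems 1 and 2.
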